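\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent Proof\quad}{\hfill$\square$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{A short proof of the comparison theorem\\ for BSVIEs with jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic risk measures defined by backward stochastic Volterra integral
equations (BSVIEs) with jumps owe their monotonicity and convexity to a
comparison theorem stated by Agram. We prove this theorem, under slightly
weaker hypotheses, by one application of It\^o's formula and three
completions of a square. The proof needs no change of measure, resolvent
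kernel or iteration, and no existence or comparison result for backward
equations.
\end{abstract}

\paragraph{MSC(2020):} 60H20, 60H30, 45D05, 91G70.

\section{Introduction}

Let $(Y,Z,K)$ solve the backward stochastic Volterra integral equation
(BSVIE)
\begin{equation}\label{bsvie}
\begin{split}
Y(t)={}&\psi(t)+\int_t^T g(t,s,Y(s),Z(t,s),K(t,s,\cdot))\,ds
        -\int_t^T Z(t,s)\,dB(s)\\
       &-\int_t^T\!\!\int_{\R_0}K(t,s,\zeta)\,\tilde N(ds,d\zeta),
        \qquad t\in[0,T],
\end{split}
\end{equation}
driven by a Brownian motion $B$ and a compensated Poisson random measure
$\tilde N$. A comparison theorem says that increasing $\psi$ and $g$
increases $Y$. When the data do not depend on $t$, equation (\ref{bsvie}) is a
backward stochastic differential equation (BSDE). Already in that case the
dependence on $K$ must be restricted, as Barles \textit{et al}
\cite{BBP} showed. The usual restriction comes from Royer \cite{R}; see also
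Quenez and Sulem \cite{QS}. For Volterra equations the dependence on $Y$ must
be restricted too, by the counterexamples of Wang and Yong \cite{WY}.

Agram \cite[Theorem 3.3]{A} states a comparison theorem for (\ref{bsvie})
with a driver nondecreasing in $y$, and uses it to construct dynamic risk
measures. We know of two approaches to such a result.

\begin{itemize}
\item \emph{Linearisation.} In \cite{A} the difference of two solutions is
written as a linear inequality. It is then treated by Girsanov's theorem and
a resolvent series, following Hu and \O ksendal \cite{HO}. This needs one
change of measure that serves for all $t$, which a nonlinear driver does not
provide in general (Remark \ref{gap}).

\item \emph{Monotone iteration.} Wang and Yong \cite{WY} freeze the argument
$Y(s)$ and solve a sequence of auxiliary BSVIEs. They order the iterates by
the comparison theorem for BSDEs and pass to the limit by a contraction
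estimate. See Wang \textit{et al} \cite{WSY} for quadratic drivers. The
closest work to \cite{A} in this line is Popier \cite{P}, who extends results
of \cite{WY} to jumps and general filtrations, again starting from comparison
for BSDEs.
\end{itemize}

Here we work only with the two given solutions. We show directly that, for a
suitable constant $\lambda$, the function
$u(t)=e^{\lambda t}\,\E[((Y^2(t)-Y^1(t))^+)^2]$ satisfies
\[
u(t)\le\int_t^T u(s)\,ds ,
\]
and therefore vanishes.

The tools are not new. Reading a BSVIE, for fixed $t$, as an equation in the
second time variable is standard; see Yong \cite{Y}. Squaring the positive
part is a classical way to compare BSDEs. It is used with jumps by Geiss and
Steinicke \cite{GS} and by Kremsner and Steinicke \cite{KS}. Buckdahn
\textit{et al} \cite{BLP} use it to handle a nondecreasing mean-field term,
much as we handle $Y(s)$; see Hao \cite{H} for the case with jumps. Our
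contribution is to observe that this estimate closes by itself on the diagonal
of a Volterra equation, so that neither a solution formula nor an iteration is
required. The jumps are dealt with by one pointwise inequality, whether the
L\'evy measure is finite or not.

Section 2 fixes the notation and recalls It\^o's formula. Section 3 contains
the theorem and its proof. Section 4 recovers the application to risk measures.

\section{Preliminaries}

We work on a filtered probability space
$(\Omega,\mathcal F,\mathbb F,\PP)$ satisfying the usual conditions. It
carries a real $\mathbb F$-Brownian motion $B$ and an independent
$\mathbb F$-Poisson random measure $N$ with L\'evy measure $\nu$ on
$\R_0=\R\setminus\{0\}$. We write
$\tilde N(ds,d\zeta)=N(ds,d\zeta)-\nu(d\zeta)ds$ and
$\triangle=\{(t,s):0\le t\le s\le T\}$. The norm and scalar product of
$L^2_\nu=L^2(\R_0,\nu)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The
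solution spaces are those of \cite{A}:

\begin{itemize}
\item $L^2_y$: adapted c\`adl\`ag processes $Y$ with
$\E\int_0^T Y(t)^2dt<\infty$;
\item $L^2_z$: jointly measurable $Z(t,s)$, predictable in $s$, with
$\E\iint_\triangle Z(t,s)^2ds\,dt<\infty$;
\item $H^2_\nu$: jointly measurable $K(t,s,\zeta)$, predictable in $s$, with
$\E\iint_\triangle\|K(t,s,\cdot)\|^2ds\,dt<\infty$.
\end{itemize}

A \emph{driver} is a measurable map
$g:\triangle\times\R^2\times L^2_\nu\times\Omega\to\R$, progressively
measurable in $s$. The free term $\psi(t)$ is $\mathcal F_T$-measurable. A
\emph{solution} is a triple in $L^2_y\times L^2_z\times H^2_\nu$ such that, for
each $t$, the integrals in (\ref{bsvie}) exist and the equality holds a.s.

\medskip
\noindent\textbf{It\^o's formula.} Fix $t$ and consider, for $r\in[t,T]$,
\begin{equation}\label{X}
X(r)=X(t)-\int_t^r H(s)\,ds+M(r),\qquad
M(r)=\int_t^r Z\,dB+\int_t^r\!\!\int_{\R_0}K\,d\tilde N .
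\end{equation}
Here $X(t)\in L^2(\mathcal F_t)$, $H$ is progressively measurable, $Z$ and $K$
are predictable, and $\E\int_t^T(H^2+Z^2+\|K\|^2)ds<\infty$. Let
$\lambda\in\R$, let $\varphi\in C^2(\R)$ have bounded second derivative, and put
\[
R(x,k)=\varphi(x+k)-\varphi(x)-\varphi'(x)k .
\]
Taking expectations in It\^o's formula \cite[Chapter II]{Pr} gives
\begin{equation}\label{ito}
\begin{split}
&\E\big[e^{\lambda T}\varphi(X(T))-e^{\lambda t}\varphi(X(t))\big]\\
&\qquad=\E\int_t^T e^{\lambda s}\Big\{\lambda\varphi(X)-\varphi'(X)H
 +\tfrac12\varphi''(X)Z^2+\int_{\R_0}R(X,K)\,d\nu\Big\}ds .
\end{split}
\end{equation}
Indeed, $\sup|X|\in L^2$ by Doob's inequality, so
$\int e^{\lambda s}\varphi'(X(s-))\,dM(s)$ is a martingale by the
Burkholder--Davis--Gundy inequality. Also $R(x,k)=O(k^2)$ uniformly in $x$, so
the sum over the jumps may be replaced by its compensator.

Formula (\ref{ito}) remains true for
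\begin{equation}\label{phi}
\varphi(x)=(x^+)^2,\qquad \varphi'(x)=2x^+,\qquad
\varphi''(x)=2\cdot\mathbf 1_{\{x>0\}} .
\end{equation}
To see this, apply it to the $C^2$ functions given by
$\varphi_n(0)=\varphi_n'(0)=0$ and $\varphi_n''(x)=2\min(nx^+,1)$. These
functions and their first two derivatives converge everywhere to those in
(\ref{phi}). Since $0\le\varphi_n''\le2$, their remainders lie in $[0,k^2]$,
and the expression in braces is bounded by a fixed multiple of
$X^2+H^2+Z^2+\|K\|^2$. Hence dominated convergence applies. From now on
$\varphi$ and $R$ refer to (\ref{phi}).

\section{The comparison theorem}

We begin with the inequality that controls the jumps.

\begin{lemma}\label{jump}
For $x,k\in\R$ and $\theta\ge-1$, we have
$\;2x^+\theta k\le\theta^2(x^+)^2+R(x,k)$.
\end{lemma}

\begin{proof}
The number $a=(1+\theta)x^+$ is nonnegative, so
\[
((x+k)^+)^2\ \ge\ 2a(x+k)^+-a^2\ \ge\ 2a(x+k)-a^2
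\ =\ (1-\theta^2)(x^+)^2+2(1+\theta)x^+k .
\]
Subtract $(x^+)^2+2x^+k$ from both ends.
\end{proof}

Inside a driver, $Y^i,Z^i,K^i$ will stand for
$Y^i(s),Z^i(t,s),K^i(t,s,\cdot)$.

\begin{theorem}[Comparison Theorem]\label{main}
For $i=1,2$, let $(Y^i,Z^i,K^i)$ solve (\ref{bsvie}) with data
$(\psi_i,g_i)$, where $\psi_1(t)\ge\psi_2(t)$ a.s.\ for each $t$. Suppose that,
for some constant $C$, the following hold $dt\otimes ds\otimes d\PP$-a.e.
\begin{itemize}
\item[(a)] The driver $g_1$ is nondecreasing in $y$, and is Lipschitz with
constant $C$ in each of $y$ and $z$.
\item[(b)] $g_1(t,s,Y^2,Z^2,K^2)\ge g_2(t,s,Y^2,Z^2,K^2)$.
\item[(c)] For some $\theta\in H^2_\nu$ with $\theta(t,s,\cdot)\ge-1$
$\nu$-a.e.\ and $\|\theta(t,s,\cdot)\|\le C$,
\[
g_1(t,s,Y^2,Z^2,K^1)-g_1(t,s,Y^2,Z^2,K^2)\ \ge\
\langle\theta(t,s,\cdot),K^1-K^2\rangle .
\]
\end{itemize}
Then, almost surely, $Y^1(t)\ge Y^2(t)$ for all $t\in[0,T]$.
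\end{theorem}

\begin{proof}
Write $(Y,Z,K)=(Y^2-Y^1,Z^2-Z^1,K^2-K^1)$, and put
\[
\lambda=3C^2,\qquad u(t)=e^{\lambda t}\,\E[(Y(t)^+)^2].
\]
The function $u$ is integrable. Using (b), then (c), then (a), we find
\begin{equation}\label{H}
\begin{split}
&g_2(t,s,Y^2,Z^2,K^2)-g_1(t,s,Y^1,Z^1,K^1)\\
&\qquad\le g_1(t,s,Y^2,Z^2,K^1)-g_1(t,s,Y^1,Z^1,K^1)+\langle\theta,K\rangle\\
&\qquad\le C\,Y(s)^++C|Z|+\langle\theta,K\rangle\ =:\ H(t,s).
\end{split}
\end{equation}
By Fubini's theorem, for almost every $t$ the hypotheses (a)--(c) hold
$ds\otimes d\PP$-a.e.\ and
\begin{equation}\label{good}
\E\Big[Y(t)^2+\int_t^T\big(Z(t,s)^2+\|K(t,s,\cdot)\|^2\big)ds\Big]<\infty .
\end{equation}
Fix such a $t$; then $H(t,\cdot)$ is square integrable as well. Let $X$ be the
process (\ref{X}) that starts from $X(t)=Y(t)$ and has coefficients
$H(t,\cdot)$, $Z(t,\cdot)$, $K(t,\cdot,\cdot)$. Subtracting the two BSVIEs at
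time $t$ and using (\ref{H}), we get
\[
X(T)\le\psi_2(t)-\psi_1(t)\le0 .
\]
So the left-hand side of (\ref{ito}) equals $-u(t)$, and that formula reads
\begin{equation}\label{energy}
u(t)=\E\int_t^T e^{\lambda s}\Big\{2X^+H-3C^2(X^+)^2
-\mathbf 1_{\{X>0\}}Z^2-\int_{\R_0}R(X,K)\,d\nu\Big\}ds .
\end{equation}
The three terms of $2X^+H$ satisfy
\begin{align*}
2CX^+\,Y(s)^+&\le C^2(X^+)^2+(Y(s)^+)^2,\\
2CX^+|Z|&\le C^2(X^+)^2+\mathbf 1_{\{X>0\}}Z^2,\\
2X^+\langle\theta,K\rangle&\le C^2(X^+)^2+\int_{\R_0}R(X,K)\,d\nu ,
\end{align*}
the last by Lemma \ref{jump}. Adding them shows that the expression in braces
in (\ref{energy}) is at most $(Y(s)^+)^2$. Therefore
\begin{equation}\label{gronwall}
u(t)\le U(t):=\int_t^T u(s)\,ds\qquad\text{for a.e. }t .
\end{equation}
Thus $(e^tU(t))'\ge0$ a.e., and $U(0)\le e^TU(T)=0$. This means that
$Y\le0$ $dt\otimes d\PP$-a.e. By right-continuity, almost surely $Y(t)\le0$
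for all $t<T$. Finally, $Y(T)=\psi_2(T)-\psi_1(T)\le0$ a.s.
\end{proof}

The following remarks are not needed for the proof.

\begin{remark}\rm
Theorem \ref{main} contains \cite[Theorem 3.3]{A}. There both drivers are
Lipschitz in $(y,z,k)$, and $\theta$ is bounded with
$\theta\ge-1+\varepsilon$ and $|\theta|\le\Pi$ for some $\Pi\in L^2_\nu$. One
takes for $C$ the larger of the Lipschitz constant and $\|\Pi\|$. The
nondecreasing driver carries no index in that statement; in its proof it is
$g_1$, as here.
\end{remark}

\begin{remark}\label{variants}\rm
The drivers enter only through the bound by $H$ in (\ref{H}). So the proof also
covers the formulation of \cite{WY}, in which $g_2\le\bar g\le g_1$ everywhere
and (a), (c) are imposed on $\bar g$. This includes the choice $\bar g=g_2$.

Path regularity is used only at the very end. If the $Y^i$ are merely
progressively measurable and the equations hold for a.e.\ $t$, we still get
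$U=0$. The bound $u(t)\le U(t)$ then gives $Y^1(t)\ge Y^2(t)$ a.s.\ at every
$t$ at which the equations, the hypotheses and (\ref{good}) hold.
\end{remark}

\begin{remark}\label{gap}\rm
In the proof in \cite{A}, the difference quotient of $g_1$ in $z$ is written
$\beta(s)$, although it involves $Z^i(t,s)$ and so depends on $t$. The formula
of \cite{HO} does not extend to such coefficients by choosing a measure for
each $t$. For example,
\[
Y(t)=B(T)+\int_t^T\big(Y(s)-tZ(t,s)\big)ds-\int_t^TZ(t,s)\,dB(s)
\]
is solved by $Z(t,s)=e^{T-s}$ and
\[
Y(t)=e^{T-t}B(t)-f(t)-\int_t^Te^{s-t}f(s)\,ds,\qquad f(t)=t(e^{T-t}-1).
\]
Hence $Y(0)<0$. But the coefficient of $Z$ vanishes at $t=0$, so the formula
would give $Y(0)=e^T\E[B(T)]=0$. The proof above is not affected by any
dependence on $t$.
\end{remark}

\subsection{Drivers that do not depend on $Y$}

Call a driver $g(t,s,z,k)$ \emph{admissible} if it is Lipschitz in $z$ and
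satisfies (c) for all $Z^2\in L^2_z$ and $K^1,K^2\in H^2_\nu$, with a $\theta$
that may depend on these processes.

\begin{corollary}\label{cor}
Let $g$ be admissible and let $\delta(t,s)\ge0$ be a driver independent of
$(y,z,k)$. If $Y^1$ and $Y^2$ are first components of solutions with data
$(\psi_1,g+\delta)$ and $(\psi_2,g)$, and $\psi_1\ge\psi_2$, then
$Y^1\ge Y^2$. In particular, the data $(\psi,g)$ determine $Y$ uniquely.
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} with $g_1=g+\delta$ and $g_2=g$. For uniqueness, take
$\delta=0$ and exchange the two solutions.
\end{proof}

\section{Application to dynamic risk measures}

We now recover \cite[Theorem 4.1]{A}, following the deduction given there.
Fix an admissible driver $g$. For a position $\psi$ such that (\ref{bsvie}) has
a solution with data $(-\psi,g)$, set $\rho(t;\psi)=Y(t)$. For existence
results we refer to \cite{AOY,P}. If solutions are understood without path
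regularity, the statements below hold for a.e.\ time, by Remark
\ref{variants}.

\begin{theorem}
Whenever the terms are defined, the following hold a.s.\ for each $t$.
\begin{description}
\item[(i) Convexity:] If $g$ is convex in $(z,k)$ and $\mu\in[0,1]$, then
\[
\rho(t;\mu\psi_1+(1-\mu)\psi_2)\le\mu\rho(t;\psi_1)+(1-\mu)\rho(t;\psi_2).
\]
\item[(ii) Monotonicity:] $\psi_1\le\psi_2$ implies
$\rho(t;\psi_1)\ge\rho(t;\psi_2)$.
\item[(iii) Translation invariance:] $\rho(t;\psi+a)=\rho(t;\psi)-a$ for
$a\in\R$.
\item[(iv) Past independence:] If $\psi_1=\psi_2$ on $[t_0,T]$ and $t\ge t_0$,
then $\rho(t;\psi_1)=\rho(t;\psi_2)$.
\end{description}
\end{theorem}

\begin{proof}
(i) Let $(Y^i,Z^i,K^i)$ correspond to $\psi_i$, and let
$(\bar Y,\bar Z,\bar K)$ be their convex combination with weights $\mu$ and
$1-\mu$. This triple solves (\ref{bsvie}) with free term
$-\mu\psi_1-(1-\mu)\psi_2$ and driver $g+\delta$, where
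\[
\delta(t,s)=\mu g(t,s,Z^1,K^1)+(1-\mu)g(t,s,Z^2,K^2)-g(t,s,\bar Z,\bar K)\ge0 .
\]
Corollary \ref{cor} gives the claim.

(ii) This is Corollary \ref{cor} with $\delta=0$.

(iii) If $(Y,Z,K)$ corresponds to $\psi$, then $(Y-a,Z,K)$ corresponds to
$\psi+a$.

(iv) Apply the uniqueness in Corollary \ref{cor} on the interval $[t_0,T]$.
\end{proof}

\end{document}
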